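# Honest confidence balls of nearly optimal local size with current status data

Claude

*Autonomous unpublished manuscript*

**Abstract** With current status data, penalized estimators of a distribution function can adapt to unknown smoothness. In this article we ask how much of this accuracy can be certified from the data when no smoothness is assumed. The model consists of all distributions with a $k$-monotone survival function, where $k=1$ imposes no restriction. The $n$ monitoring times are distinct but otherwise arbitrary, and the loss is the sum of squared errors at these times. For each distribution we define a number $\Gamma$ by piecewise polynomial approximation, with the square root of the number of pieces as penalty. It is shown that, at every distribution function bounded away from 0 and 1 at the monitoring times, any honest confidence set has squared diameter at least of order $\Gamma$. Conversely, around any monotone estimator computed from half of the data, we construct a ball that is honest in finite samples. Its expected squared radius is at most of the order of the risk of the estimator plus $\Gamma\sqrt{\log n}$. For regular designs it follows that honest adaptation is possible for smoothness $s<2k$ and impossible for $s>2k$. For $k=1$, a second formula gives the smallest attainable size at each such distribution up to constant factors. The bounds in terms of $\Gamma$ are extended to the Cox model under boundedness assumptions and a condition on the covariates.

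**Keywords** Adaptive confidence set · Current status data · Local minimax testing · Shape restriction

## 1 Introduction

In a current status study each subject is examined once, and the examination reveals only whether an event has already taken place. Such data are common in demography, tumorigenicity experiments and the epidemiology of infections. Let $Y$ be the event time, $F$ its distribution function and $T$ the monitoring time. The nonparametric maximum likelihood estimator of $F$ converges at the rate $n^{-1/3}$ (Groeneboom and Wellner, 1992). Ma and Kosorok (2006) proposed penalized estimators, for this model and for the Cox model, designed to reach the rate $n^{-s/(2s+1)}$ when the unknown function has $s$ derivatives and $s$ is unknown. Their simulations also showed narrower intervals for the baseline cumulative hazard than those of maximum likelihood.

An investigator who does not know $s$ does not know how accurate such an estimator is. The gain can be reported only if a confidence set shrinks with the actual error while remaining *honest* (Li, 1989), that is, while keeping its coverage over the whole model.

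Three lines of earlier work bear on this question. The first concerns intervals and bands. For current status data see Banerjee and Wellner (2005) and Groeneboom and Jongbloed (2015). In Gaussian models with shape restrictions, Dümbgen (2003) constructed optimal bands, and Cai et al. (2013) found the smallest length of an honest interval at each individual function. At a point where a monotone function has positive slope this length is of order $n^{-1/3}$, however smooth the function is. Any gain must therefore be sought in an averaged loss.

The second line concerns $L_2$ balls that are honest over a Sobolev class of order $r$. These can adapt to smoothness between $r$ and $2r$ (Cai and Low, 2006; Robins and Van der Vaart, 2006; Bull and Nickl, 2013). Aronow and Lopatto (2026) treat binary regression. Here a minimal smoothness is assumed, and size is judged in the worst case over a class.

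The third line uses shape alone. Bellec (2016) gave honest balls around the isotonic and convex least squares estimators, whose size follows the risk of those estimators. For isotonic regression that risk is well understood at individual functions (Chatterjee et al., 2015; Shang, 2026), but a smooth estimator can be far more accurate. Wei et al. (2019) found the separation needed to test constant sequences against monotone ones. Testing radii at individual null hypotheses are known for multinomial and Lipschitz density models (Valiant and Valiant, 2017; Balakrishnan and Wasserman, 2019).

The goal of this paper is to find the size of honest confidence sets at each individual distribution, for any design and for shape restrictions of any order. Up to a factor $\sqrt{\log n}$, the part of the squared radius that no choice of estimator can remove is

$$\min\Big\{\text{squared error of a piecewise polynomial fit to }F+\sqrt{\text{number of pieces}}\Big\}.$$

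The lower bound requires only that $F$ be bounded away from 0 and 1 at the monitoring times. Jumps, flat stretches and singular parts are allowed whenever the model allows them. For the unrestricted model we also close the logarithmic gap in the benchmark.

Sect. 2 treats nonparametric models and Sect. 3 the Cox model. Computation is discussed in Sect. 4, and Sect. 5 concludes. The longer proofs are in the Appendices.

## 2 Honest confidence balls for nonparametric models

For an integer $k\ge1$, let $\mathcal F_k$ be the class of distribution functions, with atoms at $0$ and $\infty$ allowed, such that

$$1-F(t)=a+\int_{(0,\infty)}(x-t)_+^{k-1}\,\mu(\mathrm dx),\qquad t>0, \tag{1}$$

for some $a\ge0$ and some measure $\mu\ge0$. Here $(x-t)_+^0=1\{x>t\}$. These are the distributions with a $k$-monotone survival function (Williamson, 1956). Thus $\mathcal F_1$ contains every distribution function, $\mathcal F_2$ the concave ones, and $\mathcal F_3$ those with a convex decreasing density.

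### 2.1 Data and model assumptions

All statements are conditional on the monitoring times. We use the following assumptions.

A1. $0<T_1<\dots<T_n$, and the indicators $\Delta_i=1\{Y_i\le T_i\}$ are independent with means $\theta_i=F(T_i)$.

A2. $F\in\mathcal F_k$ for a given $k$.

A3. $\eta\le\theta_1$ and $\theta_n\le1-\eta$ for some $\eta\in(0,1/2]$.

Condition A1 holds when event and monitoring times are independent and the latter have a continuous distribution. Condition A3 is used only for lower bounds, and only at the distribution where size is evaluated.

Write $\Theta_k$ for the set of vectors $\theta$ allowed by A2. The Euclidean norm is $\|\cdot\|$, so the empirical $L_2$ norm is $\|\cdot\|/\sqrt n$. The Frobenius norm is $\|\cdot\|_F$. Fix $\alpha\in(0,1/2)$ and put $z=\alpha^{-1/2}$. A random set $\mathcal C$ is honest if $\mathrm P_\theta(\theta\in\mathcal C)\ge1-\alpha$ for all $\theta\in\Theta_k$. The positive constants $c,C$ may change from line to line.

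### 2.2 The penalized benchmark and the confidence ball

Partitions are always partitions of the indices into intervals. For a vector $x$ and an interval $J$, let

$$e(J;x)^2=\min_{\deg p<k}\sum_{i\in J}\{x_i-p(T_i)\}^2 .$$

For a partition $P$ with $|P|$ cells, let $e_P(x)^2=\sum_{J\in P}e(J;x)^2$.

**Definition 2.1** The benchmarks at $x$ are

$$\Gamma(x)=\min_P\Big\{e_P(x)^2+\sqrt{|P|}\Big\},\qquad 
\Gamma^+(x)=\min_P\Big\{e_P(x)^2+\sqrt{|P|\log(\mathrm en/|P|)}\Big\}. \tag{2}$$

Clearly $1\le\Gamma\le\Gamma^+\le\Gamma\sqrt{\log(\mathrm en)}$.

Let $\Pi_Q$ be the orthogonal projection on the vectors that are constant on the cells of $Q$. The construction rests on the following lemma, proved in Appendix A. It shows that a small number of cell averages capture the distance from a given vector to every member of the model.

**Lemma 2.1** *(Dimension reduction) Let $P$ be a partition with $m$ cells and let $0<\varepsilon\le1$. There is a partition $Q$, depending only on $P,\varepsilon,k$ and the monitoring times, with $|Q|\le C_k\varepsilon^{-2}m\log(\mathrm en/m)$ and*

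$$\|(I-\Pi_Q)(\theta-x)\|\le\varepsilon\|\theta-x\|+2e_P(x)\qquad\text{for all }\theta\in\Theta_k\text{ and all }x .$$

*The same holds on any subset of the monitoring times.*

Short cells are removed by an operation that we call *$q$-coarsening*. Divide the indices into consecutive blocks of between $q$ and $2q$ points. A block that meets more than one cell of $Q$ becomes a cell. The other blocks are merged according to the cell of $Q$ that contains them. The resulting partition $Q'$ has at most $2|Q|$ cells, each with at least $q$ points. The sum of squares about the mean on a block is at most $q/2$ times the squared oscillation. Hence, with TV denoting total variation,

$$\|(I-\Pi_{Q'})x\|^2\le\|(I-\Pi_Q)x\|^2+\tfrac q2\,\mathrm{TV}(x)^2. \tag{3}$$

For $n\ge16$ the ball is built in three steps.

1. From the odd-numbered indicators compute any pilot estimator $\hat\theta$ that is a nondecreasing vector in $[0,1]^n$.
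2. On the even-numbered indices, let $\hat P$ minimize the second criterion in Eq. (2) with $x=\hat\theta$, and put $\hat e=e_{\hat P}(\hat\theta)$. Apply Lemma 2.1 to $\hat P$ with $\varepsilon=1/4$, and let $Q$ be the 8-coarsening of the result.
3. With $r_i=\Delta_i-\hat\theta_i$, set

$$U=\sum_{J\in Q}\frac1{|J|}\sum_{i\ne j\in J}r_ir_j,\qquad 
R^2=9+6\Big(U+8\hat e^2+16+z^2+z\sqrt{|Q|}\Big)_+ . \tag{4}$$

The ball has center $\hat\theta$ and radius $R$. Estimating the loss of a pilot by a U-statistic on a second sample follows Robins and Van der Vaart (2006). Lemma 2.1 takes the place of their smoothness assumption.

### 2.3 Finite sample properties

**Theorem 2.1** *(Coverage and size) Under A1 and A2, for $n\ge16$ and every $\theta\in\Theta_k$,*

$$\mathrm P_\theta(\|\hat\theta-\theta\|\le R)\ge1-\alpha,\qquad 
\mathrm E_\theta R^2\le C\big\{\mathrm E_\theta\|\hat\theta-\theta\|^2+\Gamma^+(\theta)\big\},$$

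*where $C$ depends only on $k$ and $\alpha$.*

**Theorem 2.2** *(Lower bound at each distribution) Assume A1–A3 and let $\gamma>0$. There is $c=c(k,\eta,\gamma)>0$ such that every honest set satisfies*

$$\mathrm P_\theta\big\{\operatorname{diam}(\mathcal C)^2\ge c\,\Gamma(\theta)\big\}\ge1-2\alpha-\gamma .$$

*Moreover, every level $\alpha$ test of the value $\theta$ has power at most $\alpha+\gamma$ at some $\theta'\in\Theta_k$ with $\|\theta'-\theta\|^2\ge c\,\Gamma(\theta)$.*

The radius of an honest ball is at least the error of its center with probability at least $1-\alpha$. Under A3, both terms in Theorem 2.1 are therefore necessary, apart from a factor $(\log \mathrm en)^{1/4}$ in the radius. Theorem 2.2 involves no supremum over a class or a neighborhood. It applies even to a procedure designed for the particular $\theta$.

Two standard tools are needed.

**Technical Tool 2.1** Let $r$ have independent coordinates with mean vector $y$ and variances at most $1/4$. Let $K$ be symmetric with zero diagonal. Then $\langle g,r\rangle+r^\top Kr$ has mean $\langle g,y\rangle+y^\top Ky$ and standard deviation at most $\|g\|/2+\|Ky\|+\|K\|_F/\sqrt8$.

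This holds because the terms that are linear and quadratic in $r-y$ are uncorrelated.

**Technical Tool 2.2** (Mixture method; see Ingster and Suslina, 2003) Let the success probabilities at $\theta$ be $p_i\in(0,1)$. Let $\theta'$ be a random member of the model with success probabilities $p+d$, and let $\tilde d$ be an independent copy of $d$. Put

$$\mathcal E=\mathrm E\exp\Big\{\sum_i\frac{d_i\tilde d_i}{p_i(1-p_i)}\Big\}.$$

If $\mathcal E\le1+\gamma^2/4$ and $\mathrm P(\|\theta'-\theta\|^2<\rho)\le\gamma/4$, then both conclusions of Theorem 2.2 hold with $\rho$ in place of $c\Gamma(\theta)$.

Indeed, the likelihood ratio of the mixture has second moment $\mathrm E\prod_i[1+d_i\tilde d_i/\{p_i(1-p_i)\}]\le\mathcal E$. The mixture is therefore within total variation distance $\gamma/4$ of $\mathrm P_\theta$, which gives the claim about tests. Under the mixture, $\mathcal C$ contains a point at squared distance at least $\rho$ from $\theta$ with probability at least $1-\alpha-\gamma/4$. Transfer this event to $\mathrm P_\theta$ and intersect it with $\{\theta\in\mathcal C\}$.

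*Proof of Theorem 2.1* Condition on the pilot. Put $\delta=\theta-\hat\theta$, so that $\mathrm{TV}(\delta)\le2$, and let $D$ be the norm of $\delta$ on the even indices. Comparing each odd index with its successor gives

$$\|\delta\|^2\le D^2+(D+2)^2+1\le3D^2+9. \tag{5}$$

From now on all vectors are restricted to the even indices. We have $U=r^\top Kr$ with $K=\Pi_Q-\operatorname{diag}\Pi_Q$. This matrix has operator norm at most 1 and $\|K\|_F^2\le|Q|$. By Lemma 2.1 and Eq. (3),

$$\|(I-\Pi_Q)\delta\|^2\le D^2/8+8\hat e^2+16 .$$

The diagonal entries of $\Pi_Q$ are at most $1/8$, so Technical Tool 2.1 gives

$$\tfrac34D^2-8\hat e^2-16\le\mathrm EU\le D^2,\qquad \operatorname{sd}(U)\le D+\sqrt{|Q|}.$$

By Chebyshev's inequality and $zD\le D^2/4+z^2$, with probability at least $1-\alpha$,

$$D^2/2\le U+8\hat e^2+16+z^2+z\sqrt{|Q|}.$$

Together with Eq. (5), this proves coverage.

Next, $\mathrm EU_+\le D^2+D+\sqrt{|Q|}$. Compare $\hat P$ with the restriction to the even indices of the partition that attains $\Gamma^+(\theta)$. Since $e_P(\hat\theta)\le e_P(\theta)+D$ and $m\log(\mathrm en/m)$ is increasing on $[1,n]$, we obtain $\hat e^2+\sqrt{|Q|}\le C\{D^2+\Gamma^+(\theta)\}$. Averaging over the pilot completes the proof. □

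*Proof of Theorem 2.2* Write $\Gamma=\Gamma(\theta)$ and $S=1-F$. Let $\varepsilon\in(0,\eta^2)$ be small in terms of $\eta$ and $\gamma$. By A3, $\theta_i(1-\theta_i)\ge\eta/2$.

If $\Gamma^2<8(k+1)$, multiply $S$ by the factor in $(0,1)$ for which $\|\theta'-\theta\|^2=\varepsilon$. The result is in the model and $\mathcal E\le\exp(2\varepsilon/\eta)$, so Technical Tool 2.2 applies.

Otherwise put $u=1/\Gamma$. Going from left to right, cut the indices into maximal intervals with $e(J;\theta)^2\le u$. If there are $m$ of them, then $\Gamma\le m/\Gamma+\sqrt m$, and so $m\ge\Gamma^2/4$. By maximality, the union $J$ of two consecutive intervals has $e(J;\theta)^2>u$. We can therefore form $N=\lfloor\Gamma^2/(8k+8)\rfloor\ge1$ successive groups, each consisting of $k+1$ disjoint intervals $J_0,\dots,J_k$ with $e(J_l;\theta)^2>u$.

Fix a group. Let $a_l$ and $b_l$ be the first and last times in $J_l$, and define

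$$S_l(t)=\int_{(a_l,b_l]}(x-t)_+^{k-1}\,\mu(\mathrm dx).$$

This function vanishes for $t\ge b_l$ and equals a polynomial $p_l$ of degree less than $k$ for $t\le a_l$. On $[a_l,b_l]$ it differs from $S$ by a polynomial of degree less than $k$.

The $k+1$ polynomials $p_l$ are linearly dependent. Choose $x_0,\dots,x_k$ with $\sum x_lp_l=0$ and $\max|x_l|=1$, and set $v=\sum x_lS_l$. Then $v$ vanishes outside the open time span of the group. On $J_l$ it equals $x_lS$ plus a polynomial of degree less than $k$. Taking $l$ with $|x_l|=1$ shows that $\sum_iv(T_i)^2>u$. Shrink $v$ until this sum equals $\varepsilon u$.

Do this in each group, and let $S'=S+\sum_{g\le N}\zeta_gv_g$ with independent random signs $\zeta_g$. This multiplies $\mu$ in Eq. (1) by a function with values in $[0,2]$ and leaves $S$ unchanged on $(0,T_1]$. Hence $1-S'\in\mathcal F_k$. The supports of the $v_g$ are disjoint, so

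$$\|\theta'-\theta\|^2=N\varepsilon u\ge\frac{\varepsilon\Gamma}{16(k+1)},\qquad 
\mathcal E\le\cosh(2\varepsilon u/\eta)^N\le\exp(\varepsilon^2/\eta^2).$$

Technical Tool 2.2 completes the proof. □

The ball also yields a band. For any $b\in(0,1)$, with probability at least $1-\alpha$, the intervals $\hat\theta_i\pm R/\sqrt{bn}$ cover $F(T_i)$ at all but $bn$ monitoring times. This is a finite sample form of the across-the-function coverage considered by Wahba (1983).

### 2.4 Adaptation to unknown smoothness

Suppose that all monitoring times lie in a fixed interval $[\tau_l,\tau_u]\subset(0,\infty)$. Call $F$ *$s$-smooth* if its restriction to this interval lies in a fixed Hölder ball of order $s$ or, for integer $s$, in a fixed Sobolev ball of order $s$.

**Corollary 2.1** *(Range of honest adaptation) Assume A1 and A2.*

*(a) There is one pilot, using no information about smoothness, such that for every $s>0$ and uniformly over $s$-smooth $F\in\mathcal F_k$,*

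$$\mathrm E R^2/n\le C\Big\{n^{-2s/(2s+1)}+\big(\sqrt{\log n}/n\big)^{4k/(4k+1)}\Big\}.$$

*(b) Assume also A3, and let $a>0$. Suppose that $F^{(k)}$ is continuous with $|F^{(k)}|\ge a$ on an interval containing at least $an$ monitoring times, and that $T_{i+w}-T_i\ge aw/n$ whenever $w\ge\sqrt n$. Then, for large $n$, every honest set has $\operatorname{diam}(\mathcal C)^2/n\ge cn^{-4k/(4k+1)}$ with probability at least $1-2\alpha-\gamma$.*

The design conditions in (b) hold with probability tending to one when the times are sampled from a density bounded away from zero and infinity. Thus the rate $n^{-s/(2s+1)}$ can be certified for $s<2k$, and up to a logarithmic factor for $s=2k$. It cannot be certified for $s>2k$, even at an exponential distribution.

Part (a) does not follow by embedding $\mathcal F_k$ in a Sobolev class. The truncated powers in Eq. (1) have Sobolev smoothness only below $k-1/2$, so that route would stop at $2k-1$.

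*Proof* (a) Equation (1) gives $\mu((\tau_l,\infty))\le(2/\tau_l)^{k-1}$. Cut $[\tau_l,\tau_u]$ into $O(m)$ intervals whose lengths and interior $\mu$-masses are $O(1/m)$. On each of them $F$ is within $O(m^{-k})$ of a polynomial of degree less than $k$. Hence $\Gamma^+\le C\min_m\{nm^{-2k}+\sqrt{m\log n}\}$, which gives the second term.

The pilot is a standard model selection estimator (Barron et al., 1999) on the odd indices. Take the common refinement of $m$ time intervals of equal length and $m$ groups of nearly equal size. Let $V_{m,j}$ be the space of piecewise polynomials of degree less than $j$ on this partition, so that $\dim V_{m,j}\le2mj$. Let $\tilde\theta$ minimize the residual sum of squares plus $8mj$ over all these spaces, and let $(\hat m,\hat j)$ be the selected pair.

Put $\xi=\Delta-\theta$. For fixed $(m,j)$ and $f\in V_{m,j}$, the definition of $\tilde\theta$ and the Cauchy–Schwarz inequality give

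$$\tfrac12\|\tilde\theta-\theta\|^2\le\tfrac32\|f-\theta\|^2+4\|\Pi_W\xi\|^2+8(mj-\hat m\hat j),$$

where $\Pi_W$ projects on $W=V_{m,j}+V_{\hat m,\hat j}$. For a fixed subspace $W$, Hoeffding's lemma and Gaussian integration give $\mathrm E\exp\|\Pi_W\xi\|^2\le2^{\dim W/2}$. Since $\sum_{m,j\ge1}\mathrm e^{-mj}<1$, Jensen's inequality yields $\mathrm E(\|\Pi_W\xi\|^2-2\hat m\hat j)\le mj$. Therefore

$$\mathrm E\|\tilde\theta-\theta\|^2\le3\|f-\theta\|^2+24mj .$$

Each cell has length $O(1/m)$ and $O(n/m)$ points. With $j=\lceil s\rceil$, Taylor's formula thus supplies $f$ with $\|f-\theta\|^2\le Cnm^{-2s}$. Take $m$ of order $n^{1/(2s+1)}$. Project $\tilde\theta$ on the nondecreasing vectors with entries in $[0,1]$, which does not increase the error, and copy each value to the following even index. The argument for Eq. (5) bounds the risk by $Cn^{1/(2s+1)}$, and Theorem 2.1 applies.

(b) Let $J$ be an index interval in the stated range with $w=\lfloor|J|/(k+1)\rfloor\ge\sqrt n$. It contains $w$ disjoint sets of the form $\{i,i+w,\dots,i+kw\}$. On each, the $k$th divided difference of $F$ has absolute value at least $a/k!$, and its coefficients are at most $\{n/(aw)\}^k$ in absolute value. It annihilates polynomials of degree less than $k$, so $e(J;\theta)^2\ge c|J|(|J|/n)^{2k}$.

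In a partition with $m$ cells, at least $an/2$ points of the range lie in cells that contain at least $an/(2m)$ points of the range. Thus $e_P(\theta)^2\ge cnm^{-2k}$ when $m\le n^{2/5}$ and $n$ is large. For larger $m$ the penalty exceeds $n^{1/5}$. Hence $\Gamma\ge cn^{1/(4k+1)}$, and Theorem 2.2 applies. □

### 2.5 The exact order in the unrestricted model

For $k=1$ the gap between $\Gamma$ and $\Gamma^+$ can be resolved. Extend $\theta$ by $\theta_i=0$ for $i\le0$ and $\theta_i=1$ for $i>n$. Define the backward and forward increments

$$L_i(w)=\theta_i-\theta_{i-w},\qquad H_i(w)=\theta_{i+w}-\theta_i .$$

**Definition 2.2** With the minimum taken over $h\in\{1,\dots,n\}^n$, let

$$\Gamma^*(\theta)=\min_h\Bigg[\sum_{i=1}^nL_i(h_i)H_i(h_i)+\Big\{\sum_{i=1}^n\Big(\frac1{h_i}+L_i(h_i)^2+H_i(h_i)^2\Big)\Big\}^{1/2}\Bigg].$$

**Theorem 2.3** *(Exact local order) Assume A1, and let $k=1$ and $n\ge2$.*

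*(a) For each $\theta\in\Theta_1$ there is a level $\alpha$ test of $\theta$ with power at least $1-\alpha$ at all $\theta'\in\Theta_1$ with $\|\theta'-\theta\|^2\ge C_\alpha\Gamma^*(\theta)$. There is also an honest ball, depending on $\theta$, whose squared radius is $C_\alpha\Gamma^*(\theta)$ with $\mathrm P_\theta$-probability at least $1-\alpha$.*

*(b) Under A3, Theorem 2.2 holds with $\Gamma^*$ in place of $\Gamma$.*

The proof is in Appendix B. Under A3, $\sqrt{\Gamma^*(\theta)}$ is thus both the smallest honest radius at $\theta$ and the local minimax separation for goodness of fit, up to constants free of $n$, $\theta$ and the design.

Both ends of the earlier gap occur.

- If $\theta\equiv1/2$, then $1/h+L_i(h)^2\ge1/(4i)$ for every $h$. So $\Gamma^*\ge c\sqrt{\log n}$, which is the order of $\Gamma^+$, whereas $\Gamma=1$. This agrees with Wei et al. (2019).
- If $\theta$ increases linearly from $1/4$ to $3/4$, take $h_i=\max\{1,\min(\lfloor n^{3/5}\rfloor,i-1,n-i)\}$. Then $\Gamma^*\le Cn^{1/5}$, which is the order of $\Gamma$.

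In particular, $\Gamma^+$ cannot be replaced by $\Gamma$ in Theorem 2.1.

## 3 Semiparametric models with current status data

Now let each subject have a covariate $Z_i\in\mathbb R^d$, on which we also condition. In the Cox model

$$\mathrm P(\Delta_i=1)=1-\exp\{-\mathrm e^{\beta^\top Z_i}\Lambda(T_i)\}. \tag{6}$$

For known constants $M>1$ and $\lambda>0$, we assume the following.

A1′. $0<T_1<\dots<T_n$, and the indicators are independent and satisfy Eq. (6).

A2′. $\Lambda(T_i)=M\theta_i$, where $\theta\in\Theta_k$ and $\theta_1\ge M^{-2}$.

A4. $\|\beta\|\le M$ and $\|Z_i\|\le M$.

A5. The smallest eigenvalue of $\sum_j(Z_{2j+2}-Z_{2j})^{\otimes2}$ is at least $\lambda n$.

For $k=1$, Condition A2′ says only that $1/M\le\Lambda\le M$ at the monitoring times. For $k=2$ it also requires a nonincreasing hazard. Under random sampling, A5 holds for some $\lambda$ with probability tending to one if the conditional covariance of $Z$ given $T$ is bounded below.

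**Theorem 3.1** *(Cox model) Assume A1′, A2′, A4 and A5, and measure squared distance by $\|\theta-\theta'\|^2+n\|\beta-\beta'\|^2$.*

*(a) Let $(\hat\beta,\hat\theta)$ be computed from the odd-numbered indicators, with $\|\hat\beta\|\le M$ and $\hat\theta$ nondecreasing in $[M^{-2},1]^n$. There is a ball with this center and coverage at least $1-\alpha$ throughout the model, whose radius satisfies*

$$\mathrm ER^2\le C\big\{\mathrm E\|\hat\theta-\theta\|^2+n\mathrm E\|\hat\beta-\beta\|^2+\Gamma^+(\theta)\big\},$$

*where $C$ depends only on $k,\alpha,d,M,\lambda$.*

*(b) If $\theta_n\le1-\eta$, then the conclusions of Theorem 2.2 hold, with $c$ depending also on $M$, even when $\beta$ is known.*

The proof is in Appendix C. No consistency of the pilot is required. The ball is intended for inference on $\Lambda$, and we do not claim that its projection on $\beta$ is efficient.

## 4 Computational algorithm

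The partition $\hat P$ is found by dynamic programming over the number of cells and the last cut point. The partition in Lemma 2.1 requires the numbers $\sup|f_i|/\|f\|$ over a polyhedral cone. Each is obtained by projecting a coordinate vector and its negative on that cone, which takes two convex quadratic programs. The remaining steps are a greedy selection of points and the cell sums in Eq. (4).

The numerical constants were chosen to keep the proofs short and are very conservative. We have not carried out a simulation study.

## 5 Concluding remarks

We have shown that the price of honesty at a distribution bounded away from 0 and 1 is given, up to a logarithmic factor, by a penalized approximation problem with a square root penalty. A single ball pays this price, to within the same factor, for every design with distinct times. For regular designs, a shape restriction of order $k$ allows smoothness up to $2k$ to be certified and no more.

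Some questions remain. The ball in Theorem 2.3 depends on the distribution at which it is evaluated, and we have not shown that one procedure attains $\Gamma^*$ everywhere. An exact analogue of $\Gamma^*$ for $k\ge2$ is also open. Without A3 the upper bounds remain valid, but a sharp benchmark should account for the small variances near 0 and 1.

## Appendix A

*Proof of Lemma 2.1*

Fix a cell $B$ of $P$. Let $\mathcal K$ be the convex cone of vectors on $B$ whose consecutive $k$th divided differences, multiplied by $(-1)^{k-1}$, are nonnegative. By Eq. (1) and the nonnegativity of B-splines, $\mathcal K$ contains $\theta-g$ for every $\theta\in\Theta_k$ and every polynomial $g$ of degree less than $k$.

Divided differences of order $j$ have the signs of the successive differences of those of order $j-1$. Lowering the order by one therefore adds at most one sign change. So each $f\in\mathcal K$ consists of at most $k$ monotone runs, joined at no more than $k-1$ turning indices. Any interval on which $f$ is not monotone contains a turning index.

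*Step 1: spikes occur at few places.* Call $[i-w,i+w]\subset B$, with $w\ge1$, *spiked* if some $f\in\mathcal K$ with $\|f\|=1$ has $|f_i|>4k/\sqrt w$. We claim that there are no $2k$ disjoint spiked intervals.

Suppose there were, with centers $i_a$, half-widths $w_a$ and unit vectors $f^{(a)}$. Let $f$ be the sum of a uniformly random subset of these vectors. Then $f\in\mathcal K$ and $\|f\|\le2k$. Given the other choices, including $f^{(a)}$ changes $f_{i_a}$ by more than $4k/\sqrt{w_a}$. Hence $|f_{i_a}|>2k/\sqrt{w_a}$ with probability at least $1/2$, and some subset achieves this for at least $k$ values of $a$. Among the $w_a$ points on either side of $i_a$ there is one where $|f|\le2k/\sqrt{w_a}$. So $f$ fails to be monotone on $k$ disjoint intervals, a contradiction.

Repeatedly select the smallest right endpoint among the spiked intervals not yet met. This gives at most $2k-1$ points that meet every spiked interval. Add the endpoints of $B$, call the resulting set $E$, and let $d_i$ be the distance from $i$ to $E$. If $d_i\ge2$, the interval with center $i$ and half-width $d_i-1$ is not spiked. Therefore

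$$f_i^2\le32k^2\|f\|^2/d_i\qquad(f\in\mathcal K,\ d_i\ge2). \tag{7}$$

*Step 2: a geometric partition.* Make each point of $E$ a cell. Split each gap of $E$ at its midpoint, and group the indices of each half according to $l=\lfloor\log_2d_i\rfloor$. This gives at most $Ck\log(\mathrm e|B|)$ cells. A cell $J$ of level $l$ has at most $2^l$ points.

For $l\ge1$, let $J^+$ be $J$ extended by $2^{l-1}$ points on each side. It lies in the same gap, and $2^{l-1}\le d_i<2^{l+2}$ on it. So every index lies in at most six of the sets $J^+$.

Let $f\in\mathcal K$. If $f$ is monotone on $J^+$, then $|f|\ge\max_J|f|$ throughout one of the two extensions, and hence $|J|\max_Jf^2\le2\sum_{J^+}f_i^2$. At most $6(k-1)$ of the sets $J^+$ contain a turning index, and for these we use Eq. (7). Summing over cells of level at least 1,

$$\sum_J|J|\max_Jf^2\le204k^3\|f\|^2 .$$

*Step 3: subdivision.* Put $q=\lceil408k^5/\varepsilon^2\rceil$ and split each $J$ into at most $q$ intervals of at most $\lceil|J|/q\rceil$ points. If $|J|\le q$, these are singletons and contribute no error. Otherwise they have at most $2|J|/q$ points. The total variation of $f$ on $J$ is at most $2k\max_J|f|$, so the squared error of the piecewise constant fit on $J$ is at most $(2k^2/q)|J|\max_Jf^2$. The total on $B$ is at most $\varepsilon^2\|f\|^2$.

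Let $Q$ collect these intervals over all $B\in P$. By concavity, $\sum_B\log(\mathrm e|B|)\le m\log(\mathrm en/m)$, which gives the bound on $|Q|$. If $g$ is the piecewise polynomial least squares fit to $x$ on $P$, then

$$\|(I-\Pi_Q)(\theta-x)\|\le\varepsilon\|\theta-g\|+\|g-x\|\le\varepsilon\|\theta-x\|+2e_P(x).\qquad\square$$

## Appendix B

*Proof of Theorem 2.3*

We use the maximal inequality of Hardy and Littlewood (1930). If $(\mathcal M^\pm x)_i=\sup_{w\ge1}w^{-1}\sum_{j=0}^{w-1}|x_{i\pm j}|$, then $\|\mathcal M^\pm x\|\le2\|x\|$. Write $\Gamma^*=\Gamma^*(\theta)$, and note that $\Gamma^*\ge1$.

**Part (a).** Let $h$ attain $\Gamma^*$. Extend $\Delta$ by zeros and ones in the same way as $\theta$. Let $\bar\Delta_i^-$ and $\bar\Delta_i^+$ be the averages of the $h_i$ values just before and just after index $i$. Define

$$U=\sum_{i=1}^n\big\{(\Delta_i-\theta_i)^2+(\Delta_i-\bar\Delta_i^-)(\bar\Delta_i^+-\Delta_i)\big\}.$$

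Let the true vector be $\theta'=\theta+\delta$. The variance of $\Delta_i$ cancels between the two terms, and both factors in the second term have nonnegative means. Hence $\mathrm EU\ge\|\delta\|^2$. When $\delta=0$ we have $\mathrm EU\le\Gamma^*$.

Let $A_-$ and $A_+$ be the two $n\times n$ averaging matrices. Their operator norms are at most 2 by the maximal inequality, and $\|A_\pm\|_F^2\le N:=\sum1/h_i$. Let $\ell_i\le L_i(h_i)$ and $\rho_i\le H_i(h_i)$ be the means of the two factors under $\theta$. With $r=\Delta-\theta$,

$$U=\langle\ell,\rho\rangle+\langle g,r\rangle+r^\top Kr,\qquad g=(I-A_-)^\top\rho-(I-A_+)^\top\ell,$$

where $K$ is the symmetric part of $A_-^\top+A_+-A_-^\top A_+$. No index lies on both sides of $i$, so $K$ has zero diagonal. Its operator norm is at most 8, $\|K\|_F\le4\sqrt N$, and $\|g\|\le3(\|\ell\|+\|\rho\|)$. Technical Tool 2.1 gives $\operatorname{sd}(U)\le4\Gamma^*+8\|\delta\|$.

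By Chebyshev's inequality, the test that rejects when $U>(1+4z)\Gamma^*$ has the stated level and power. For the ball, use center $\theta$, with squared radius $C_\alpha\Gamma^*$ if the test accepts and $n$ otherwise.

**Part (b).** We first show that any pattern of negative correlations between masses can be realized. The random transfer below is a version of the pivotal step of Deville and Tillé (1998).

**Lemma B.1** *Let $\mu_1,\dots,\mu_{n+1}\ge0$, and let $p_{ab}\in[0,1]$ for $a<b$. There are random $\mu_a'\ge0$ with the same total and with $\mathrm E\mu'_a=\mu_a$ such that $\delta_i=\sum_{a\le i}(\mu'_a-\mu_a)$, $1\le i\le n$, has covariance matrix*

$$V(p)=\sum_{a<b}p_{ab}\,\mu_a\mu_b\,1_{[a,b)}1_{[a,b)}^\top .$$

*If $p_{ab}=0$ whenever $a$ and $b$ lie in different blocks of a partition, then the blocks keep their totals and are independent.*

*Proof* Visit each pair once, in a fixed order. With probability $p_{ab}$, give the combined current mass of $a$ and $b$ to one of them, chosen with probability proportional to its current mass. If both masses vanish, do nothing.

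Each mass is a martingale. The transfer makes the product of the two masses zero. It preserves the conditional mean of the product for any other pair, since at most one factor changes. Thus $\operatorname{Cov}(\mu'_a,\mu'_b)=-p_{ab}\mu_a\mu_b$. Since $\delta_j=-\sum_{b>j}(\mu'_b-\mu_b)$, for $i\le j$ we get $\mathrm E\delta_i\delta_j=\sum_{a\le i,\,b>j}p_{ab}\mu_a\mu_b$. The statement about blocks is clear from the construction. □

Below, constants depend only on $\eta$, and $\varepsilon$ is small in terms of $\eta$ and $\gamma$. By Theorem 2.2 and $\Gamma\ge1$, we may assume that $\Gamma^*$ exceeds a large constant depending on $\eta,\gamma,\varepsilon$. Put $u=1/\Gamma^*$ and $\mu_a=\theta_a-\theta_{a-1}$, and define

$$v_i=\min\{w:wL_i(w)H_i(w)>u\},\qquad W_i=\min\{w:w(\theta_{i+w}-\theta_{i-w})^2>1\}.$$

Then $2\le W_i\le n$ and $|W_i-W_j|\le|i-j|$.

Take $h_i=\max\{1,\min(v_i,W_i)-1\}$ and $N=\sum1/h_i$. At these widths $L_i^2+H_i^2\le1/h_i$. Also $L_iH_i\le u/h_i$, unless $v_i=1$, in which case $L_iH_i=\mu_i\mu_{i+1}$. Hence $\Gamma^*\le1+uN+\sqrt{2N}$, which forces $N\ge\Gamma^{*2}/8$. On the other hand $N\le2N_1+16N_2$, where

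$$N_1=\sum_{i:\,8v_i<W_i}1/v_i,\qquad N_2=\sum_i1/W_i .$$

So one of the following two cases holds.

*Case 1: $N_1\ge\Gamma^{*2}/32$.* Shift the dyadic intervals of integers, of lengths up to a large power of 2, by a uniform random amount. Call the maximal shifted intervals $B$ with $|B|(\sum_B\mu_a)^2\le1$ *blocks*. They form a partition.

Let $8v_i<W_i$. With probability at least $1/2$, the set $\{i-v_i+1,\dots,i+v_i\}$ lies in a shifted interval of length in $[4v_i,8v_i)$. By the definition of $W_i$, that interval lies in a block. We can therefore fix a shift for which the indices $i$ whose set lies in one block, called *good*, satisfy $\sum1/v_i\ge N_1/2$.

Among arrays $p$ supported on pairs within blocks, maximize

$$\operatorname{tr}V(p)-\|V(p)\|_F^2/(2u).$$

Write $V$ for the optimal matrix and $s_i=\sqrt{V_{ii}}$. Scaling $p$ down cannot improve the criterion, so

$$\|V\|_F^2\le u\operatorname{tr}V. \tag{8}$$

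If an allowed pair has $\mu_a\mu_b>0$ and $p_{ab}<1$, then increasing $p_{ab}$ cannot improve it either. This gives

$$u(b-a)\le1_{[a,b)}^\top V1_{[a,b)}\le\Big(\sum_{a\le j<b}s_j\Big)^2. \tag{9}$$

For a good $i$, consider the pairs with $i-v_i<a\le i<b\le i+v_i$ and $\mu_a\mu_b>0$. If all have $p_{ab}=1$, then $s_i^2\ge L_i(v_i)H_i(v_i)>u/v_i$. Otherwise Eq. (9) holds on an interval that contains $i$ and has fewer than $2v_i$ points. In both cases $(\mathcal M^-s+\mathcal M^+s)_i^2\ge u/(2v_i)$. The maximal inequality now yields

$$\operatorname{tr}V\ge uN_1/64\ge\Gamma^*/2048 .$$

Scale $p$ down until $\operatorname{tr}V=\varepsilon\Gamma^*$. Equation (8) is preserved, so $\|V\|_F^2\le\varepsilon$. Let $\theta'=\theta+\delta$ with $\delta$ from Lemma B.1. Then $\theta'\in\Theta_1$. The restrictions of $\delta$ to the blocks are independent, have mean zero, and have norm at most 1. Hence $\|\delta\|^2$ has mean $\varepsilon\Gamma^*$ and variance at most $\varepsilon\Gamma^*$, and

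$$\mathrm P(\|\delta\|^2<\varepsilon\Gamma^*/2)\le4/(\varepsilon\Gamma^*).$$

The contribution $X_B$ of a block to the exponent in $\mathcal E$ satisfies $|X_B|\le2/\eta$, $\mathrm EX_B=0$ and $\mathrm EX_B^2\le(2/\eta)^2\sum_{i,j\in B}V_{ij}^2$. Thus $\mathcal E\le\exp(C\|V\|_F^2)\le\exp(C\varepsilon)$, and Technical Tool 2.2 applies.

*Case 2: $N_2\ge\Gamma^{*2}/256$.* Here we use sparse one-sided perturbations, as Wei et al. (2019) did at a constant sequence. Set $i_1=1$ and $i_{a+1}=i_a+\lceil w_a/2\rceil$, where $w_a=W_{i_a}$, until $n$ is passed. By the Lipschitz property of $W$, each step accounts for at most 2 in the sum $N_2$, and

$$|i_a-i_b|\ge\max(w_a,w_b)/3\qquad(a\ne b). \tag{10}$$

At each selected point, $H_{i_a}(w_a)$ or $L_{i_a}(w_a)$ is at least $1/(2\sqrt{w_a})$. The two possibilities are exchanged by reversing the indices and replacing $\theta$ by $1-\theta$. We may thus assume that the first holds at $m\ge N_2/4$ points, and we discard the others.

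Obtain $\theta^{(a)}$ from $\theta$ by raising every coordinate with $j>i_a-w_a/3$ to at least $\theta_{i_a}+1/(2\sqrt{w_a})$. Then $\theta^{(a)}\in\Theta_1$. By the minimality of $w_a$,

$$0\le\theta^{(a)}_j-\theta_j\le\phi_a(j):=2w_a^{-1/2}\,1\{|j-i_a|<w_a\}.$$

The increase is at least $1/(2\sqrt{w_a})$ on $(i_a-w_a/3,i_a]\cap[1,n]$. These sets are disjoint by Eq. (10). Each has at least $cw_a$ points, because $w_a>i_a$ implies $w_a\le1+\eta^{-2}$ under A3.

Let $G_{ab}=\langle\phi_a,\phi_b\rangle$, so that $G_{ab}\le8\{\min(w_a,w_b)/\max(w_a,w_b)\}^{1/2}$. If $G_{ab}>0$, then $w_a-w_b\le|i_a-i_b|<w_a+w_b$. By Eq. (10), for fixed $a$ only a bounded number of such $b$ have $w_b$ in a given dyadic range. Summing a geometric series gives $\sum_bG_{ab}\le C$.

Let $\zeta_a$ be independent Bernoulli variables with mean $\pi=\varepsilon/\sqrt m$. Let $\theta'$ be the coordinatewise maximum of $\theta$ and those $\theta^{(a)}$ with $\zeta_a=1$. Then $\theta'\in\Theta_1$ and $\|\theta'-\theta\|^2\ge c\sum\zeta_a$. By Chebyshev's inequality, this is at least a constant multiple of $\varepsilon\Gamma^*$ outside an event of probability at most $C/(\varepsilon\Gamma^*)$.

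Finally, $0\le\theta'-\theta\le\sum\zeta_a\phi_a$. Integrating first over the independent copy $\tilde\zeta$ and using the bounded row sums of $G$,

$$\mathcal E\le\mathrm E\exp\Big(\frac2\eta\sum_{a,b}\zeta_a\tilde\zeta_bG_{ab}\Big)\le\mathrm E\exp\Big(C\pi\sum_a\zeta_a\Big)\le\exp(C'm\pi^2)=\exp(C'\varepsilon^2).$$

Technical Tool 2.2 completes the proof. □

## Appendix C

*Proof of Theorem 3.1*

(a) Condition on the pilot and work on the even indices. Put

$$\delta=\theta-\hat\theta,\quad b=\beta-\hat\beta,\quad \xi=\log\theta-\log\hat\theta,\quad x=\xi+\mathbf Zb,\quad D^2=\|\delta\|^2+n\|b\|^2,$$

where $\mathbf Z$ is the covariate matrix. Let $r$ be the vector of indicators minus the pilot's fitted probabilities. By the mean value theorem, $y=\mathrm Er$ has coordinates $\kappa_ix_i$ with $\kappa\le\kappa_i\le1$, where $\kappa>0$ depends only on $M$. Also $|\delta_i|\le|\xi_i|\le M^2|\delta_i|$, so $\|y\|\le CD$.

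Let $\varepsilon^2\le\min\{1,\lambda/(8M^2)\}$ and $q=\lceil\varepsilon^{-2}\rceil$. Until $\varepsilon$ is fixed below, constants do not depend on it. We may assume $n\ge2q$, since otherwise a ball of constant radius contains the whole model.

Define $\hat P$ and $\hat e$ as in Sect. 2.2, and apply Lemma 2.1 with this $\varepsilon$. Add at most $1/\varepsilon$ cuts so that $\hat\theta$ varies by at most $\varepsilon$ on each cell. The divided difference of the logarithm is bounded and Lipschitz on $[M^{-2},1]^2$. So within a cell $|\xi_i-\xi_j|\le C(|\delta_i-\delta_j|+\varepsilon|\delta_j|)$. Let $Q$ be the $q$-coarsening. Since $\mathrm{TV}(\xi)\le4\log M$, Lemma 2.1 and Eq. (3) give

$$\rho^2:=\|(I-\Pi_Q)\xi\|^2\le C(\varepsilon^2D^2+\hat e^2+\varepsilon^{-2}). \tag{11}$$

The sum of squares about a cell mean is at least a quarter of the sum of squared successive differences in the cell. At most $|Q|\le\varepsilon^2n$ successive pairs straddle two cells. Hence A5 gives

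$$\mathbf Z^\top(I-\Pi_Q)\mathbf Z\ge(\lambda n/8)I. \tag{12}$$

It follows that $\sqrt n\|b\|\le C(\|x\|+\rho)$, and then that $D\le C(\|x\|+\rho)$.

Let $\tilde\Pi$ project on the span of the cell indicators and the columns of $\mathbf Z$. Then $\|(I-\tilde\Pi)x\|\le\rho$, so

$$\kappa\|x\|^2\le\langle y,x\rangle\le(\|\tilde\Pi y\|+\rho)\|x\| .$$

Thus $D^2\le C(\|\tilde\Pi y\|^2+\rho^2)$.

Set $U=r^\top(\tilde\Pi-\operatorname{diag}\tilde\Pi)r$. By Eq. (12), $\tilde\Pi_{ii}\le1/q+32M^2/(\lambda n)\le C\varepsilon^2$, and so $\|\tilde\Pi y\|^2\le\mathrm EU+C\varepsilon^2D^2$. With Eq. (11) this gives

$$D^2\le C_1\mathrm EU+C_2(\varepsilon^2D^2+\hat e^2+\varepsilon^{-2}).$$

Fix $\varepsilon$ so that also $C_2\varepsilon^2\le1/2$. By Technical Tool 2.1, $\mathrm EU\le CD^2$ and $\operatorname{sd}(U)\le CD+\sqrt{|Q|+d}$. Chebyshev's inequality then shows that, with probability at least $1-\alpha$,

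$$D^2\le C_3\big(U_++\hat e^2+\sqrt{|Q|}\big),$$

where $C_3$ depends only on the known constants. Let $R^2$ be 9 plus three times the right hand side. Coverage and the bound on $\mathrm ER^2$ follow as in the proof of Theorem 2.1.

(b) Keep $\beta$ fixed and use the alternatives from the proof of Theorem 2.2. They do not decrease $\theta_1$, so they satisfy A2′. All success probabilities are bounded away from 0 and 1, and are smooth functions of $\theta_i$. The single alternative used for small $\Gamma$ therefore has $\mathcal E\le\exp(C\varepsilon)$.

In the other case, a perturbation $\pm v$ changes the $i$th probability by $\pm a_i+a_i'$, with $|a_i|\le C|v(T_i)|$ and $|a_i'|\le Cv(T_i)^2$. The contribution $X$ of one group to the exponent in $\mathcal E$ thus has $|X|\le C\varepsilon u$ and $\mathrm EX\le C\sum_iv(T_i)^4\le C(\varepsilon u)^2$. Hence $\mathcal E\le\exp(CN\varepsilon^2u^2)\le\exp(C\varepsilon^2)$, and Technical Tool 2.2 applies. □
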